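\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title[A square-root version of Kolmogorov's theorem]
{A square-root version of Kolmogorov's second uniform limit theorem for convex polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum of independent random vectors, the $i$th of which leaves a ball of radius $\tau$ with probability $p_i$. We compare the square roots of the probabilities that the sum and its accompanying infinitely divisible vector fall outside an intersection of $m$ half-spaces. If the half-spaces may be enlarged by $\lambda$, the error is at most $c(\kappa_m+\sqrt m\,e^{-\varepsilon\lambda/\tau})$, where $\kappa_m^2$ is the sum of the $m$ largest $p_i^2$ and $c,\varepsilon$ are absolute constants. In the worst case, no infinitely divisible law gives an error of smaller order than $\min\{1,\kappa_m\}$. This strengthens a theorem of G\"otze, Zaitsev and Zaporozhets in the tails, already for $m=1$, and shows that the best multiplicative constant in that theorem has order $\sqrt m$.
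\end{abstract}

\maketitle

\section{Introduction}

Let $\xi_1,\dots,\xi_n\in\R^1$ be independent random variables with arbitrary distributions, and let
\[
S:=\xi_1+\dots+\xi_n .
\]
Kolmogorov's second uniform limit theorem~\cite{K56} says that $S$ is nearly infinitely divisible once every summand is nearly constant. To measure the latter property, put
\begin{equation}\label{pi}
Q(\xi;\tau):=\sup_x\P[|\xi-x|\le\tau],\qquad p_i:=1-Q(\xi_i;\tau),\qquad p:=\max_ip_i .
\end{equation}
To measure the former, put
\[
L_\lambda(\xi,\xi'):=\sup_x\max\big\{\P[\xi>x+\lambda]-\P[\xi'>x],\ \P[\xi'>x+\lambda]-\P[\xi>x]\big\}.
\]
The L\'evy metric is then $L:=\inf\{\lambda>0:L_\lambda\le\lambda\}$. We write $\mathfrak D_d$ for the class of infinitely divisible vectors in $\R^d$, and $c,\varepsilon$ for positive absolute constants which may change from line to line.

Kolmogorov's estimate contained $p^{1/5}$. Its final form is due to Zaitsev and Arak (see~\cite{ZA} and the monograph~\cite{AZ}): for all $\tau,\lambda>0$,
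\begin{equation}\label{za}
\begin{split}
\inf_{\eta\in\mathfrak D_1}L_\lambda(S,\eta)&\le c\cdot\big(p+\exp(-\varepsilon\lambda/\tau)\big),\\
\inf_{\eta\in\mathfrak D_1}L(S,\eta)&\le c\cdot\big(p+\tau(|\log\tau|+1)\big).
\end{split}
\end{equation}
Both terms of the last bound have the right order.

However, \eqref{za} does not resolve tail probabilities smaller than $p$. For $\tau=0$ there is also Le Cam's total variation bound $\sum p_i^2$, see~\cite{LC}, but it grows with $n$. The one-dimensional case of our main result states that, for a suitable $\eta\in\mathfrak D_1$ and all $x$,
\begin{equation}\label{one}
\sqrt{\P[S>x+\lambda]}\le\sqrt{\P[\eta>x]}+c\cdot\big(p+\exp(-\varepsilon\lambda/\tau)\big),
\end{equation}
and that the same holds with $S$ and $\eta$ interchanged.

\begin{remark}
Estimate \eqref{one} implies \eqref{za}. For $\tau=0$ it gives a small \emph{relative} error for every tail probability much larger than $p^2$, whatever $n$ is.
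\end{remark}

\section{Higher dimensions}

From now on $\xi_1,\dots,\xi_n\in\R^d$ are independent random vectors, and $|\cdot|$ in \eqref{pi} is the Euclidean norm. Zaitsev~\cite{Z89} extended \eqref{za} to orthants, with constants depending on $d$. G\"otze, Zaitsev and Zaporozhets~\cite{GZZ} deduced a coordinate-free statement. Let $\mathcal P_m$ consist of the polyhedra
\begin{equation}\label{poly}
P=\{x\in\R^d:\langle x,t_j\rangle\le b_j,\ j=1,\dots,m\},\qquad |t_j|=1 .
\end{equation}
Let $P_\lambda$ be obtained by replacing each $b_j$ with $b_j+\lambda$, and let $P^\lambda\subset P_\lambda$ be the open Euclidean $\lambda$-neighborhood of $P$. Put
\[
L_{\lambda,m}(\xi,\xi'):=\sup_{P\in\mathcal P_m}\max\big\{\P[\xi\in P]-\P[\xi'\in P_\lambda],\ \P[\xi'\in P]-\P[\xi\in P_\lambda]\big\},
\]
where the supremum runs over all representations \eqref{poly}. Define $\pi_{\lambda,m}$ in the same way with $P^\lambda$ in place of $P_\lambda$, and let $L_m:=\inf\{\lambda>0:L_{\lambda,m}\le\lambda\}$. It is proved in~\cite{GZZ} that
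\begin{equation}\label{gzz}
\inf_{\eta\in\mathfrak D_d}L_{\lambda,m}(S,\eta)\le\inf_{\eta\in\mathfrak D_d}\pi_{\lambda,m}(S,\eta)\le c_m\cdot\big(p+\exp(-\varepsilon_m\lambda/\tau)\big),
\end{equation}
with unspecified $c_m,\varepsilon_m>0$ depending only on $m$.

G\"otze and Zaitsev~\cite{GZ22} later carried \eqref{gzz} over to other approximating laws and to Hilbert space, again with unspecified constants. The case $\tau=0$ is treated in~\cite{GZ18}. The non-uniform bounds given there are of a different kind from \eqref{one}: they gain when the polyhedron is thin in some direction. Under moment assumptions, Gaussian approximation on $\mathcal P_m$ costs only powers of $\log m$, see~\cite{CCKK}. We assume no moments, and we shall see that a power of $m$ is then unavoidable.

\section{Main results}

We improve \eqref{gzz} in three respects: the distances become sensitive to tails, the dependence on $m$ becomes explicit, and $p$ gives way to the optimal function of $p_1,\dots,p_n$. For a random vector $\xi$ and a Borel set $B$, write
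\[
r(\xi;B):=\sqrt{\P[\xi\notin B]} .
\]

\begin{definition}
For $m\in\N$, $\lambda>0$ and random vectors $\xi,\xi'\in\R^d$, let
\[
\widehat L_{\lambda,m}(\xi,\xi'):=\sup_{P\in\mathcal P_m}\max\big\{r(\xi';P_\lambda)-r(\xi;P),\ r(\xi;P_\lambda)-r(\xi';P)\big\},
\]
and let $\widehat\pi_{\lambda,m}$ be the same quantity with $P^\lambda$ in place of $P_\lambda$.
\end{definition}

Since $(\sqrt a-\sqrt b)^2\le a-b\le2(\sqrt a-\sqrt b)$ for $0\le b\le a\le1$, we have
\begin{equation}\label{comp}
\widehat L_{\lambda,m}^{\,2}\le L_{\lambda,m}\le2\widehat L_{\lambda,m},\qquad
\pi_{\lambda,m}\le2\widehat\pi_{\lambda,m},\qquad \widehat L_{\lambda,m}\le\widehat\pi_{\lambda,m}.
\end{equation}
Our bounds involve Le Cam's sum, cut down to its $m$ largest terms:
\[
\kappa_m=\kappa_m(p_1,\dots,p_n):=\max_{\#I\le m}\Big(\sum_{i\in I}p_i^2\Big)^{1/2}\le\sqrt m\,p .
\]
The approximating vector $\eta_0\in\mathfrak D_d$ is the accompanying one used in~\cite{Z89,GZZ}. It is recalled in Section~\ref{cp} and depends on neither $m$ nor $\lambda$.

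\begin{theorem}\label{t1}
There are absolute constants $c,\varepsilon>0$ such that, for any independent $\xi_1,\dots,\xi_n\in\R^d$, any $m\in\N$ and all $\tau,\lambda>0$,
\[
\widehat L_{\lambda,m}(S,\eta_0)\le c\cdot\big(\kappa_m+\sqrt m\,\exp(-\varepsilon\lambda/\tau)\big).
\]
\end{theorem}

By \eqref{comp}, the bound \eqref{gzz} for $L_{\lambda,m}$ holds with $c_m=c\sqrt m$ and with $\varepsilon_m$ independent of $m$. Taking $\lambda=\varepsilon^{-1}\tau\log(\sqrt m/\tau)$ when $\tau<1$, we also get
\[
L_m(S,\eta_0)\le c\cdot\big(\kappa_m+\tau(|\log\tau|+\log m+1)\big).
\]
Squaring shows the gain in the tails: for all $P\in\mathcal P_m$ and $0<\theta\le1$,
\[
\P[S\notin P_\lambda]\le(1+\theta)\,\P[\eta_0\notin P]+\frac c\theta\big(\kappa_m^2+m\exp(-\varepsilon\lambda/\tau)\big),
\]
and likewise with $S$ and $\eta_0$ interchanged. For $\tau=0$ no enlargement is needed.

\begin{corollary}\label{cor}
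If the $p_i$ are defined with $\tau=0$, then for every $P\in\mathcal P_m$,
\[
\big|\sqrt{\P[S\notin P]}-\sqrt{\P[\eta_0\notin P]}\,\big|\le c\,\kappa_m .
\]
\end{corollary}

The next theorem deals with Euclidean neighborhoods.

\begin{theorem}\label{t2}
Under the assumptions of Theorem~$\ref{t1}$, with absolute $c,\varepsilon>0$,
\[
\widehat\pi_{\lambda,m}(S,\eta_0)\le c\cdot\Big(\kappa_m+\exp\Big(-\varepsilon\min\Big\{\frac\lambda\tau,\frac{\lambda^2}{m\tau^2}\Big\}\Big)\Big).
\]
\end{theorem}

In particular, the whole of \eqref{gzz} holds with $c_m=c\sqrt m$ and $\varepsilon_m=\varepsilon/\sqrt m$.

The term $\kappa_m$ cannot be reduced by another choice of the approximating law, and this is so for every sequence of probabilities.

\begin{theorem}\label{t3}
There is an absolute $\varepsilon>0$ with the following property. For any $m,n\in\N$, $\lambda>0$ and $\bar p_1,\dots,\bar p_n\in[0,1]$, there are independent $\xi_1,\dots,\xi_n\in\R^d$, $d=\min\{m,n\}$, such that $\P[\xi_i\ne0]\le\bar p_i$ for all $i$ and
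\[
\inf_{\eta\in\mathfrak D_d}\widehat L_{\lambda,m}(S,\eta)\ge\varepsilon\min\{1,\kappa_m(\bar p_1,\dots,\bar p_n)\}.
\]
\end{theorem}

Take $n=m$ and $\bar p_i=m^{-1/2}$, use $L_{\lambda,m}\ge\widehat L_{\lambda,m}^{\,2}$, and let $\tau\to0$. We see that either bound in \eqref{gzz} forces $c_m\ge\varepsilon^2\sqrt m$, whatever $\varepsilon_m$ is. Thus \emph{the best constant $c_m$ in \eqref{gzz} has order $\sqrt m$}.

\begin{remark}
The order $\lambda/\tau$ of the exponent in Theorem~\ref{t1} is optimal because \eqref{za} is. The scale $\sqrt m\,\tau$ in Theorem~\ref{t2} is needed for $\eta_0$. Indeed, let $\xi_i=\pm\tau e_i$, $i\le m$, with fair signs, where $e_i$ is the standard basis, and let $P=\{x:\max_i x_i\le\tau\}$. Then $S\in P$, while by the law of large numbers $\eta_0$ is at distance of order $\sqrt m\,\tau$ from $P$. We do not claim that the dependence of the exponential terms on $m$ is optimal among all infinitely divisible laws.
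\end{remark}

\begin{remark}
It matters that the roots are taken of the probabilities of \emph{leaving} $P$. Let $n=1/p$, and let $\xi_i\in\R^2$ equal $(1,i)$ or $(1,-i)$ with probability $p/2$ each, and $0$ otherwise. For $P=\{(2,0)\}\in\mathcal P_3$ and $\tau=0$ we have $\P[S\in P]=0$ and $\P[\eta_0\in P]=p/(4e)$. The roots of these numbers differ by a quantity of order $\sqrt p$.
\end{remark}

The proofs do not use \eqref{za} or \eqref{gzz}. They rest on two propositions, the first of which is the main step.

\begin{proposition}\label{pA}
Let $\alpha_i$ be Bernoulli and $N_i$ Poisson variables with mean $p_i\le p$. For each $i$, let $Y_{i1},Y_{i2},\dots\in\R^d$ be identically distributed. Assume that all these variables are independent, and put
\begin{equation}\label{J}
J:=\sum_{i=1}^n\alpha_iY_{i1},\qquad J':=\sum_{i=1}^n\sum_{k=1}^{N_i}Y_{ik}.
\end{equation}
Then $|r(J;P)-r(J';P)|\le c\sqrt m\,p$ for every $P\in\mathcal P_m$.
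\end{proposition}

To prove it, we share the summands between two parties and bound the error by the information they must disclose in order to decide whether the total lies in $P$. The direct-sum and Hellinger arguments are adapted from Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS}. The order $\sqrt m$ is familiar from the communication complexity of set disjointness under product measures~\cite{BFS,BGK}. The idea of answering with one-sided noise is close to the protocol for AND in~\cite{BGPW}.

The second proposition is auxiliary. It separates the small parts of the summands from the indicators of the large ones.

\begin{proposition}\label{pB}
Let $\beta_1,\dots,\beta_n\in\{0,1\}$ and $X_1,\dots,X_n\in\R^d$ be independent, with $\E X_i=0$ and $|X_i|\le\tau$. Let $U:=\sum\beta_iX_i$ and $q\ge2$. On an extended probability space there is a centered Gaussian vector $G$, independent of $\beta=(\beta_i)$, such that $\Cov G=\Cov U$ and
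\[
\|\langle u,U-G\rangle\|_q\le c\,q\tau|u|\qquad\text{for all }u\in\R^d .
\]
\end{proposition}

Here $\|\zeta\|_q:=(\E|\zeta|^q)^{1/q}$. The proof combines a martingale embedding in the spirit of Eldan, Mikulincer and Zhai~\cite{EMZ} with the Hermite expansion for exchangeable pairs due to Bonis~\cite{Bo}. These tools were already combined by Ruan~\cite{Ru}, who controls all spectral projections by one coupling, and Bessel's inequality is used in a similar way in~\cite{FSWW}. Since we need high moments, arbitrary directions and independence of $\beta$, we give a full proof.

The propositions are proved in Sections~\ref{sA} and~\ref{sB}.

\section{Remark on the compound Poisson distributions}\label{cp}

Let $e(\xi)$ denote the sum of a Poisson number, with mean one, of independent copies of $\xi$. For each $i$ choose a ball on which $Q(\xi_i;\tau)$ is attained, and let $a_i$ be the conditional mean of $\xi_i$ on this ball (its center if $\tau=0$). The accompanying vector is the sum of independent terms
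\[
\eta_0:=\sum_{i=1}^n\big[a_i+e(\xi_i-a_i)\big].
\]
Our distances are invariant under a common shift, so we assume that $a_i=0$. Then we may write
\[
\xi_i=(1-\alpha_i)X_i+\alpha_iY_{i1},\qquad \E X_i=0,\quad |X_i|\le2\tau,
\]
where $\alpha_i,N_i,Y_{ik}$ are as in Proposition~\ref{pA}, and the $X_i$ are independent of them and of each other. In the notation \eqref{J},
\[
S=U+J,\qquad U:=\sum_i(1-\alpha_i)X_i,\qquad \eta_0\stackrel d=Z+J'.
\]
Here $Z$ is independent of $J'$ and is compound Poisson with intensity measure $\sum(1-p_i)\mathcal L(X_i)$. Both $U$ and $Z$ have covariance
\[
\Sigma:=\sum_i(1-p_i)C_i,\qquad C_i:=\Cov X_i .
\]

Let $h^2(\mu,\nu):=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. It is subadditive over products and does not exceed $\|\mu-\nu\|_1$. Moreover, $|r(\xi;B)-r(\xi';B)|\le h(\mathcal L(\xi),\mathcal L(\xi'))$ for every Borel set $B$. We shall pass from conditional to unconditional bounds by the triangle inequality in $L^2$:
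\begin{equation}\label{mix}
\big|\sqrt{\E a}-\sqrt{\E b}\,\big|\le\big\|\sqrt a-\sqrt b\,\big\|_2\qquad\text{for random }a,b\ge0 .
\end{equation}

Number the summands so that $p_1\ge p_2\ge\dots$, and put $p_*:=p_{m+1}$ (zero if $n\le m$). Then $\sqrt m\,p_*\le\kappa_m$. Let
\[
M_i:=\begin{cases}\alpha_i,&i\le m,\\ N_i,&i>m,\end{cases}\qquad J^*:=\sum_i\sum_{k=1}^{M_i}Y_{ik}.
\]
Let $\zeta$ be a random vector independent of $J,J^*,J'$. Since $\|\mathcal L(\alpha_i)-\mathcal L(N_i)\|_1\le2p_i^2$,
\begin{equation}\label{top}
|r(\zeta+J^*;B)-r(\zeta+J';B)|\le\sqrt2\,\kappa_m\qquad\text{for all Borel }B .
\end{equation}
The class $\mathcal P_m$ is shift invariant. We may therefore condition on $\zeta$ and on the first $m$ summands, and apply Proposition~\ref{pA} to the others. Together with \eqref{mix} and \eqref{top} this gives
\begin{equation}\label{big}
|r(\zeta+J;P)-r(\zeta+J';P)|\le c\,\kappa_m\qquad\text{for all }P\in\mathcal P_m .
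\end{equation}
For $\tau=0$ we have $U=Z=0$, so \eqref{big} proves Corollary~\ref{cor}.

\section{Proof of Theorems~\ref{t1}, \ref{t2} and~\ref{t3}}

We always generate the vector $G$ of Proposition~\ref{pB} from its conditional law given $(\beta,U)$, using fresh randomness. Then $G$ is independent of any random element that is conditionally independent of $U$ given $\beta$.

\begin{proof}[Proof of Theorem~$\ref{t1}$]
Fix $q\ge2$. Proposition~\ref{pB} with $\beta_i=1-\alpha_i$ couples $U$ with $G\sim N(0,\Sigma)$, and $G$ is independent of $J$.

The vector $Z$ is the weak limit, as $k\to\infty$, of the sums $\sum_i\sum_{l\le k}\beta_{il}X_{il}$, where the $X_{il}$ are copies of $X_i$, the $\beta_{il}$ are Bernoulli with mean $(1-p_i)/k$, and all are independent. These sums have covariance $\Sigma$. Apply Proposition~\ref{pB} to them and pass to a weakly convergent subsequence of the joint laws. By Fatou's lemma we get a coupling with
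\begin{equation}\label{ZG}
\|\langle u,Z-G\rangle\|_q\le c\,q\tau|u|,\qquad u\in\R^d .
\end{equation}
Gluing the two couplings along $G$, we obtain $Z$ independent of $J$ such that, with an absolute constant $c_1$,
\begin{equation}\label{UZ}
\|\langle u,S-(Z+J)\rangle\|_q\le c_1q\tau|u|,\qquad u\in\R^d .
\end{equation}

Take $q=\lambda/(ec_1\tau)$. If this number is less than $2$, the theorem is trivial. Let $P$ be given by \eqref{poly}. By Markov's inequality, $\max_j|\langle t_j,S-Z-J\rangle|\le\lambda$ outside an event of probability at most $me^{-q}$. Hence
\begin{align*}
r(S;P_\lambda)&\le r(Z+J;P)+\sqrt m\,e^{-q/2},\\
r(Z+J;P_\lambda)&\le r(S;P)+\sqrt m\,e^{-q/2}.
\end{align*}
Both $P$ and $P_\lambda$ belong to $\mathcal P_m$. By \eqref{big}, replacing $Z+J$ with $\eta_0$ in these inequalities costs at most $c\kappa_m$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{t2}$]
We may assume that $p\le1/2$. Fix $P$ as in \eqref{poly}. Membership in $P$ and in its neighborhoods depends only on the projection onto the span of $t_1,\dots,t_m$. Projecting all $X_i$ and $Y_{ik}$, we may assume that $d\le m$.

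Suppose that $\|\langle u,\Delta\rangle\|_q\le cq\tau|u|$ for all $u$, and let $g\in\R^d$ be a standard Gaussian vector independent of $\Delta$. Then
\[
\|g_1\|_q\|\Delta\|_q=\|\langle g,\Delta\rangle\|_q\le cq\tau\|g\|_q .
\]
Since $\|g_1\|_q\ge\varepsilon\sqrt q$ and $\|g\|_q\le c(\sqrt m+\sqrt q)$, we get $\|\Delta\|_q\le c\tau(\sqrt{mq}+q)$. Choose
\[
q=\varepsilon\min\{\lambda/\tau,\ \lambda^2/(m\tau^2)\}
\]
with $\varepsilon$ small enough. Again we may assume that $q\ge2$. Then the error $\Delta$ of each coupling used below satisfies $\P[|\Delta|\ge\lambda/2]\le e^{-q}$.

One of the two required inequalities follows from \eqref{UZ} and \eqref{big}:
\[
r(S;P^\lambda)\le r(Z+J;P)+e^{-q/2}\le r(\eta_0;P)+c\kappa_m+e^{-q/2}.
\]

As $P^\lambda$ need not be a polyhedron, for the other inequality we must use Proposition~\ref{pA} before any coupling. Write $S=\sum X_i+\sum\alpha_i(Y_{i1}-X_i)$. Condition on all $X_i$ and on $(\alpha_i,Y_{i1})_{i\le m}$, and apply Proposition~\ref{pA} to the terms with $i>m$. By \eqref{mix},
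\begin{equation}\label{s1}
r(S^*;P)\le r(S;P)+c\kappa_m,\qquad S^*:=\sum_i(1-M_i)X_i+J^*.
\end{equation}
We have $S^*=U^*-H+J^*$, where
\[
U^*:=\sum_i\mathbf 1\{M_i=0\}X_i,\qquad H:=\sum_{i>m}(N_i-1)_+X_i .
\]
Given the indicators $\mathbf 1\{M_i=0\}$, the vectors $U^*$ and $(H,J^*)$ involve disjoint sets of indices and are independent. So Proposition~\ref{pB} couples $U^*$ with a Gaussian vector independent of $(H,J^*)$. The latter is distributed as $G+G'$, where $G\sim N(0,\Sigma)$ and $G'$ is an independent centered Gaussian vector with covariance $\sum_{i>m}(e^{-p_i}-1+p_i)C_i$. With $V:=G'-H$ and $G$ independent of $(V,J^*)$, we obtain
\begin{equation}\label{s2}
r(G+V+J^*;P^{\lambda/2})\le r(S^*;P)+e^{-q/2}.
\end{equation}

The vector $V$ is centered. As $\E(N_i-1)_+^2\le\E N_i(N_i-1)=p_i^2$,
\[
\Cov V\le\tfrac32\sum_{i>m}p_i^2C_i\le3p_*^2\,\Sigma .
\]
In particular, $V$ lies in the range of $\Sigma$. For $v$ in this range, the Hellinger distance between $N(v,\Sigma)$ and $N(0,\Sigma)$ is at most $\frac12|\Sigma^{-1/2}v|$. By \eqref{mix}, removing $V$ from \eqref{s2} costs at most $\frac12\sqrt{3m}\,p_*\le\kappa_m$. Using \eqref{ZG}, \eqref{top}, \eqref{s2} and \eqref{s1}, we conclude that
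\begin{align*}
r(\eta_0;P^\lambda)&\le r(G+J';P^{\lambda/2})+e^{-q/2}\\
&\le r(G+V+J^*;P^{\lambda/2})+c\kappa_m+e^{-q/2}\\
&\le r(S;P)+c\kappa_m+2e^{-q/2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{t3}$]
By scaling, take $\lambda=1$. Let $\bar p_1\ge\bar p_2\ge\dots$. For $i\le d$ put $\xi_i=11\alpha_ie_i$, where the $\alpha_i$ are independent Bernoulli variables with means $\bar p_i/64$, and put $\xi_i=0$ for $i>d$. Let $\eta\in\mathfrak D_d$ and $\delta:=\widehat L_{1,m}(S,\eta)$. We may assume that $\delta^2\le1/18$. Write $\eta=\zeta+\zeta'$ with independent identically distributed terms, independent of the $\alpha_i$. Consider the random sets
\[
R:=\{i:\alpha_i=1\},\qquad T:=\{i:\zeta_i>6\},\qquad T':=\{i:\zeta'_i>6\}.
\]

For a nonempty $A\subset\{1,\dots,d\}$, put $\rho=\rho(A):=\P[R\cap A\ne\varnothing]$ and $|x|_A:=\max_{i\in A}|x_i|$. Apply the definition of $\delta$ to the polyhedra $\{\max_Ax_i\le0\}$, $\{\min_Ax_i\ge0\}$ and $\{\max_Ax_i\le9\}$. Since $(\sqrt a+\delta)^2\le2a+2\delta^2$, we get
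\begin{equation}\label{tests}
\P[|\eta|_A>1]\le\gamma:=2\rho+3\delta^2,\qquad \P\big[\max_{i\in A}\eta_i>9\big]\ge\rho/2-\delta^2 .
\end{equation}

Suppose that $\rho\le1/32$. Then $\gamma<1/3$ and $\gamma^2\le8\rho^2+18\delta^4\le\rho/4+\delta^2$. By Fubini's theorem, $\P[|\zeta+z|_A>1]\le\gamma$ for some $z\in\R^d$. The events $|\zeta+z|_A\le1$, $|\zeta'+z|_A\le1$ and $|\zeta+\zeta'|_A\le1$ have a common point, so $|z|_A\le3/2$. Hence $\P[|\zeta|_A>3]\le\gamma$. If $\max_A\eta_i>9$, then either both $|\zeta|_A$ and $|\zeta'|_A$ exceed $3$, or one of $T,T'$ meets $A$. By \eqref{tests},
\[
\P[T\cap A\ne\varnothing]\ge\tfrac12(\rho/2-\delta^2-\gamma^2)\ge\rho/8-\delta^2 .
\]

If $\rho(A)>1/32$, deleting elements one at a time gives a subset with $1/64\le\rho\le1/32$. Therefore, for every $A$,
\[
\P[T\cap A\ne\varnothing]\ge2^{-9}\,\P[R\cap A\ne\varnothing]-\delta^2 .
\]
Apply this to $T$ with $A=T'$, and then to $T'$ with $A=R$. With $R'$ an independent copy of $R$, we find
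\[
\P[T\cap T'\ne\varnothing]\ge2^{-18}\,\P[R\cap R'\ne\varnothing]-2\delta^2 .
\]
On the other hand, $T\cap T'\ne\varnothing$ implies $\max_i\eta_i>12$. This event has probability at most $\delta^2$, because all coordinates of $S$ are at most $11$. Thus
\[
3\delta^2\ge2^{-18}\Big(1-\prod_{i\le d}\big(1-2^{-12}\bar p_i^{\,2}\big)\Big)\ge\varepsilon\min\Big\{1,\sum_{i\le d}\bar p_i^{\,2}\Big\}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{pA}}\label{sA}

We may assume that $0<p\le1/2$. Let $J^{(k)}$ be obtained from $J$ by replacing the $i$th summand with $2^k$ independent summands of the same form with parameter $2^{-k}p_i$. It suffices to show that
\begin{equation}\label{half}
\big|\P[J\notin P]-\P[J^{(1)}\notin P]\big|\le c\,p\sqrt{m\,\P[J^{(1)}\notin P]} .
\end{equation}
Indeed, \eqref{half} applied to $J^{(k)}$ gives $|r(J^{(k)};P)-r(J^{(k+1)};P)|\le c\,2^{-k}\sqrt m\,p$, and $J^{(k)}\to J'$ in total variation.

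Put
\[
x:=\sum_iu_iY_{i1},\qquad y:=\sum_iv_iY_{i2},
\]
where the bits $u_i,v_i$ are independent of the $Y_{ik}$ and have the following law $\P_s$, $0\le s\le1$. Independent labels $\Lambda_i$ take the values $0,1,2$ with probabilities $1-s$, $s/2$, $s/2$. Given $\Lambda=(\Lambda_i)$, all $2n$ bits are independent, and $(u_i,v_i)$ has mean $(p_i/2,p_i/2)$, $(p_i,0)$ or $(0,p_i)$, respectively.

Under $\P_0$ the vectors $x,y$ are independent and $x+y\stackrel d=J^{(1)}$. Under $\P_1$ we have $x+y\stackrel d=J$. The law of $(x,y)$ under $\P_1$ is absolutely continuous with respect to its law under $\P_0$. The derivative in $s$ of the law of $(u_i,v_i)$ equals
\begin{equation}\label{der}
-\tfrac14p_i^2\,(\delta_{11}-\delta_{10}-\delta_{01}+\delta_{00}).
\end{equation}

A \emph{protocol} of length $\ell$ produces a random word $\Pi\in\{0,1\}^\ell$ letter by letter. The word written so far determines one of the vectors $x,y$ and a Borel set $A\subset\R^d$, and we say that this vector is asked about $A$. If it lies in $A$, the next letter is $1$, and we call this a \emph{hit}. Otherwise the next letter is a fresh fair coin. Thus the letter $0$ certifies that the vector is outside $A$. Let $K$ be the number of hits.

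\begin{lemma}\label{info}
For every protocol of length $\ell$ and every $B\subset\{0,1\}^\ell$,
\[
\big|\P_1[\Pi\in B]-\P_0[\Pi\in B]\big|\le c\,p\,\E_0K .
\]
\end{lemma}

\begin{proof}
Put $k:=\lceil1/p\rceil$, so that $1\le kp\le3/2$. Modify the protocol as follows. Once a vector has made $k$ hits, all later questions to it are answered by fair coins and produce no hits. Let $K_x,K_y\le k$ be the resulting numbers of hits. At the end append two blocks of $k$ letters. The first $K_x$ letters of the first block and the first $K_y$ letters of the second are ones, and the others are fair coins. Denote the whole word by $\widetilde\Pi$ and its law under $\P_s$ by $\mu_s$, and put $\psi(s):=\E_s(K_x+K_y)$.

Run both protocols with the same coins. They agree up to the first moment when a vector makes its $k$th hit. Hence $K_x+K_y\le2K$, and the first $\ell$ letters differ with $\P_s$-probability at most $\psi(s)/k$. Consequently $\psi(0)\le2\E_0K$ and
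\begin{equation}\label{red}
\big|\P_1[\Pi\in B]-\P_0[\Pi\in B]\big|\le p\psi(0)+p\psi(1)+\int_0^1\|\mu_s'\|_1\,ds .
\end{equation}

We use three properties of $\widetilde\Pi$. First, each letter depends only on the earlier letters, a coin, and one of the vectors $x,y$. So
\begin{equation}\label{rect}
\P[\widetilde\Pi=z\mid x,y]=f_z(x)g_z(y)
\end{equation}
with nonnegative $f_z,g_z$. Second, given $x,y$, exactly $2(K_x+K_y)$ letters are forced and the others are fair coins. The conditional entropy of $\widetilde\Pi$ given $(x,y)$ is therefore $(\ell+2k-2\psi(s))\log2$. By data processing, the mutual information under $\P_s$ satisfies
\begin{equation}\label{Iup}
I(\widetilde\Pi;u,v\mid\Lambda)\le I(\widetilde\Pi;x,y)\le\psi(s)\log4 .
\end{equation}
Third, $\psi(s)$ is the mean of $\sum_j(2\widetilde\Pi_j-1)$, the sum being over the last $2k$ letters. So
\begin{equation}\label{psi}
|\psi'(s)|\le2k\|\mu_s'\|_1 .
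\end{equation}

Let $\mu^i_{ab}$ be the law of $\widetilde\Pi$ given $(\Lambda_j)_{j\ne i}$ when $(u_i,v_i)$ is set equal to $(a,b)$. In this situation $x$ and $y$ are independent, so \eqref{rect} gives $\mu^i_{ab}(z)=\phi_a(z)\chi_b(z)$. The function
\[
\Delta_i:=\mu^i_{11}-\mu^i_{10}-\mu^i_{01}+\mu^i_{00}
\]
has sum zero. Since $\phi_0\chi_0+\phi_1\chi_1\ge2\sqrt{\phi_0\phi_1\chi_0\chi_1}$, we have $-\Delta_i\le(\sqrt{\phi_1\chi_0}-\sqrt{\phi_0\chi_1})^2$ pointwise. Therefore
\[
\|\Delta_i\|_1\le2h^2(\mu^i_{10},\mu^i_{01})\le4h_i^2,\qquad h_i^2:=h^2(\mu^i_{10},\mu^i_{00})+h^2(\mu^i_{01},\mu^i_{00}).
\]
By \eqref{der},
\begin{equation}\label{mu}
\|\mu_s'\|_1\le\sum_i\tfrac14p_i^2\,\E_s\|\Delta_i\|_1\le p\sum_ip_i\,\E_sh_i^2 .
\end{equation}

Given $\Lambda$, the pairs $(u_i,v_i)$ are independent, whence
\[
I(\widetilde\Pi;u,v\mid\Lambda)\ge\sum_iI(\widetilde\Pi;u_i,v_i\mid\Lambda).
\]
Fix $\Lambda$, let $w_{ab}$ be the conditional law of $(u_i,v_i)$, and put $\bar\mu:=\sum w_{ab}\mu^i_{ab}$. Relative entropy dominates $h^2$, and $w_{00}\ge1/2\ge w_{10}+w_{01}$. So for this $\Lambda$ the $i$th information is at least
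\[
\sum_{a,b}w_{ab}\,h^2(\mu^i_{ab},\bar\mu)\ge\tfrac12w_{10}\,h^2(\mu^i_{10},\mu^i_{00})+\tfrac12w_{01}\,h^2(\mu^i_{01},\mu^i_{00}).
\]
The weights $w_{10},w_{01}$ depend only on $\Lambda_i$ and have means at least $3p_i/8$, while the $\mu^i_{ab}$ do not depend on $\Lambda_i$. Hence
\[
I(\widetilde\Pi;u,v\mid\Lambda)\ge\tfrac3{16}\sum_ip_i\,\E_sh_i^2 .
\]
With \eqref{Iup} and \eqref{mu} this yields $\|\mu_s'\|_1\le8p\,\psi(s)$. Now \eqref{psi} gives $|\psi'|\le24\psi$, so $\psi(s)\le e^{24}\psi(0)\le2e^{24}\E_0K$. The lemma follows from \eqref{red}.
\end{proof}

\begin{lemma}\label{prot}
For every $P\in\mathcal P_m$ there is a protocol of unbounded length which stops $\P_0$-almost surely, whose word then tells without error whether $x+y\in P$, and for which
\[
\E_0K\le200\sqrt{m\,\P_0[x+y\notin P]} .
\]
\end{lemma}

\begin{proof}
We check the inequalities \eqref{poly} in turn and stop at the first violated one. The $j$th check consists of rounds of two questions.

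As in \eqref{rect}, the $\P_0$-conditional law of $(x,y)$ given the word at the start of a round is a product $\mu\otimes\nu$. (After words of probability zero we ask only about the empty set.) Let $E$ be the less probable of the set $\{(x,y):\langle x+y,t_j\rangle>b_j\}$ and its complement, and let $\theta:=(\mu\otimes\nu)(E)\le1/2$. The sections $E_x:=\{y:(x,y)\in E\}$ are nested half-spaces. Put
\[
A:=\{x:\nu(E_x)>\sqrt\theta\},\qquad A':=\bigcup_{x\notin A}E_x .
\]
By Markov's inequality, $\mu(A)\le\sqrt\theta$. The set $A'$ is either empty or the union of a nondecreasing sequence of sections with $\nu(E_x)\le\sqrt\theta$, so $\nu(A')\le\sqrt\theta$ as well.

Ask $x$ about $A$ and $y$ about $A'$. The expected number of hits in this round is at most $2\sqrt\theta$. If both letters are $0$, then $(x,y)\notin E$, and the check is complete. This happens with probability at least $\frac14(1-2^{-1/2})^2>\frac1{50}$. Otherwise we start another round.

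Let $\theta'$ be the next value of $\theta$, with $\theta'=0$ if the check is complete. It does not exceed the new conditional probability of $E$, so its conditional mean is at most $\theta$. By the Cauchy--Schwarz inequality, the conditional mean of $\sqrt{\theta'}$ is at most $\sqrt{49\theta/50}\le0.99\sqrt\theta$. Summing a geometric series, we see that a check which starts with the value $\theta$ makes on average at most $200\sqrt\theta$ hits.

Let $\theta_j$ be the conditional probability, at the start of the $j$th check, that the $j$th inequality is violated. Put $\theta_j=0$ if this check is not reached. Then $\E_0\theta_j$ is the probability that $j$ is the first violated index. Hence
\[
\E_0K\le200\sum_{j=1}^m\E_0\sqrt{\theta_j}\le200\Big(m\sum_{j=1}^m\E_0\theta_j\Big)^{1/2}=200\sqrt{m\,\P_0[x+y\notin P]}.\qedhere
\]
\end{proof}

To finish the proof, let this protocol ask about the empty set after it stops, and cut it at length $\ell$. Apply Lemma~\ref{info} to the set of words in which a violation has been found. By absolute continuity, the protocol also stops $\P_1$-almost surely. Letting $\ell\to\infty$ gives \eqref{half}. \qed

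\section{Proof of Proposition~\ref{pB}}\label{sB}

We use three standard facts, valid for $q\ge2$. Tensors carry the Hilbert--Schmidt norm.
\begin{itemize}
\item[(a)] Bernstein's inequality~\cite{Pi}: for independent centered vectors $\zeta_i$ in a Hilbert space with $|\zeta_i|\le M$,
\[
\Big\|\sum\zeta_i\Big\|_q\le c\sqrt q\,\Big(\sum\E|\zeta_i|^2\Big)^{1/2}+cqM .
\]
\item[(b)] Hypercontractivity~\cite[Chapter~5]{Ja}: if all coordinates of $\zeta$ lie in the $k$th Gaussian chaos, then $\|\zeta\|_q\le q^{k/2}\|\zeta\|_2$.
\item[(c)] If $M$ is a real continuous $L^q$-martingale with $d\langle M\rangle_s=\varphi_s^2\,ds$, then
\[
\|M_t\|_q^2\le\|M_{t'}\|_q^2+(q-1)\int_{t'}^t\|\varphi_s\|_q^2\,ds,\qquad t'\le t .
\]
This follows from It\^o's formula and H\"older's inequality, see~\cite{Zk}.
\end{itemize}

Rescale so that $2\tau=\delta:=q^{-1/2}$, and let $|u|=1$. The required bound is then $c\sqrt q$. Restricting to the range of $\Sigma:=\Cov U$, we may assume that $\Sigma=\operatorname{diag}(v_1^3,\dots,v_d^3)$ with all $v_a>0$.

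\subsection*{The coupling}
For $t\in\R$ define diagonal matrices $\Gamma(t)$ and $T(t)$ by
\[
\Gamma_a(t):=\min\{v_a^3,\max\{e^{-t}v_a,1\}\},\qquad T:=\Gamma^{-1}-\Sigma^{-1}.
\]
The entry $\Gamma_a$ varies only on the interval $\mathcal I_a:=\{t:-2\log v_a<t<\log v_a\}$, which is empty if $v_a\le1$. On this interval $\dot\Gamma_a=-\Gamma_a=-e^{-t}v_a$ and $\dot T_a=1/\Gamma_a$. Choose $[t_-,t_+]$ containing all the $\mathcal I_a$. Then $T=0$ up to time $t_-$, and $\Gamma_a(t_+)=\min\{v_a^3,1\}$.

Put $n_a:=\max\{T_a,\dot T_a\}$. If $n_a(t)\ne0$, then $v_a\ge e^{-t/2}$ and $n_a\le1/\Gamma_a=\min\{1,e^t/v_a\}$. Thus
\begin{equation}\label{n}
n_a(t)\le1,\qquad n_a(t)\le e^{3t/2},\qquad n_a(t)^3\le e^{3t}v_a^{-3}.
\end{equation}

Let $(X_i')$ be an independent copy of $(X_i)$. Let $W$ be a continuous centered Gaussian process with independent increments and $\Cov W_t=T(t)$, independent of everything else. Put
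\begin{gather*}
y_t:=T(t)U+W_t,\\
\F_t:=\sigma(\beta,\ y_s:s\le t)\ \subset\ \mathcal G_t:=\sigma(\beta,X,X',\ W_s:s\le t).
\end{gather*}
The innovation process $\widehat W_t:=y_t-\int_{t_-}^t\dot T(s)\,\E[U\mid\F_s]\,ds$ is a continuous $(\F_t)$-martingale with covariation $T(t)$. By L\'evy's theorem it is Gaussian, has independent increments, and is independent of $\F_{t_-}=\sigma(\beta)$. Take $G_0\sim N(0,\Gamma(t_+))$ independent of all the above, and set
\[
G:=\int_{t_-}^{t_+}\Gamma\,d\widehat W+G_0 .
\]
Since $\Gamma^2\dot T=-\dot\Gamma$, we have $G\sim N(0,\Sigma)$, and $G$ is independent of $\beta$.

From $\Gamma^{-1}U-y_t=\Sigma^{-1}(U-\Sigma W_t)$ we get
\[
d(\Gamma y)=-\dot\Gamma\Sigma^{-1}\,\E[U-\Sigma W_t\mid\F_t]\,dt+\Gamma\,d\widehat W .
\]
Also $U=\Gamma y+\Gamma\Sigma^{-1}U-\Gamma W$ at every time. With $w_t:=-\dot\Gamma(t)\Sigma^{-1}u$ it follows that
\begin{multline}\label{dec}
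\langle u,U-G\rangle=\int\E[\langle w_t,U-\Sigma W_t\rangle\mid\F_t]\,dt\\
+\big\langle u,\ \Gamma(t_+)\Sigma^{-1}U-\Gamma(t_+)W_{t_+}-G_0\big\rangle .
\end{multline}
Each of the three terms in the second line has variance at most $1$. Two of them are Gaussian, and the first is a sum of independent centered variables bounded by $\delta$. By (a), their $L^q$-norms are at most $c\sqrt q$.

It remains to bound the integral. Put $\omega(t)^2:=\langle\Sigma w_t,w_t\rangle$ and $b(t)^2:=e^{3t/2}+e^{3t}$. The vector $w_t$ involves only coordinates with $v_a>1$, so $|w_t|\le\omega(t)$. Moreover,
\begin{equation}\label{int}
\int\omega(t)^2b(t)^2\,dt=\sum_a\frac{u_a^2}{v_a}\int_{\mathcal I_a}\big(e^{-t/2}+e^t\big)\,dt\le3 .
\end{equation}

\subsection*{An exchangeable pair}
The vectors $D_i:=\beta_i(X_i'-X_i)$ are independent and symmetric, $|D_i|\le\delta$, and $\frac12\sum\Cov D_i=\Sigma$. Let
\begin{gather*}
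\mathcal E_{i,t}:=\exp\big(\langle D_i,W_t\rangle-\tfrac12\langle T(t)D_i,D_i\rangle\big),\\
R_t:=\tfrac12\sum_iD_i(\mathcal E_{i,t}-1)-\Sigma W_t .
\end{gather*}
Let $\Psi$ be bounded and $\F_t$-measurable. By the Cameron--Martin formula, the density $\mathcal E_{i,t}$ has the effect of replacing $U$ with $U+D_i$ in $(y_s)_{s\le t}$. Interchanging $X_i$ and $X_i'$ turns $U+D_i$ into $U$ and $D_i$ into $-D_i$. Hence
\[
\E[D_i\mathcal E_{i,t}\Psi]=-\E[D_i\Psi]=\E[\beta_iX_i\Psi],
\]
and therefore
\begin{equation}\label{R}
\E[U-\Sigma W_t\mid\F_t]=\E[R_t\mid\F_t].
\end{equation}

The process $R$ is a $(\mathcal G_t)$-martingale with moments of all orders, and it vanishes up to time $t_-$. For a fixed $w\in\R^d$ we have $d\langle w,R_s\rangle=\langle\rho_s,dW_s\rangle$, where
\[
\rho_s:=\tfrac12\sum_i\langle w,D_i\rangle\,\mathcal E_{i,s}D_i-\Sigma w .
\]
We claim that if $|w|^2\le\omega^2:=\langle\Sigma w,w\rangle$, then
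\begin{equation}\label{rho}
\|\dot T(s)^{1/2}\rho_s\|_q\le c\,\omega\,b(s).
\end{equation}

To see this, condition on the $D_i$ and expand $\mathcal E_{i,s}$ in Hermite polynomials of $W_s$. Put
\[
A_k:=\tfrac12\sum_i\langle w,D_i\rangle\,\dot T^{1/2}D_i\otimes(T^{1/2}D_i)^{\otimes k},\qquad k\ge0 .
\]
The constant term of $\dot T^{1/2}\rho_s$ is $A_0-\E A_0$. For $k\ge1$, its component in the $k$th chaos has conditional $L^2$-norm $|A_k|/\sqrt{k!}$. By (b),
\begin{equation}\label{chaos}
\|\dot T^{1/2}\rho_s\|_q\le\|A_0-\E A_0\|_q+\sum_{k\ge1}\frac{\delta^{-k}}{\sqrt{k!}}\|A_k\|_q .
\end{equation}
By \eqref{n}, the $i$th summand of $A_k$ has norm at most $|\langle w,D_i\rangle|e^{3s/4}\delta^{k+1}$. Also $\sum\E\langle w,D_i\rangle^2=2\omega^2$ and $|\langle w,D_i\rangle|\le\omega\delta$. So (a) gives
\[
\|A_k-\E A_k\|_q\le c(\sqrt q+q\delta)\,\omega e^{3s/4}\delta^{k+1}\le c\,\omega e^{3s/4}\delta^k .
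\]

By symmetry, $\E A_1=0$. For $k\ge2$, let $\nu:=\frac12\sum\mathcal L(D_i)$ and consider the symmetric array
\[
\Theta_{a_0\dots a_k}:=\int\langle w,x\rangle\,x_{a_0}\cdots x_{a_k}\,\nu(dx).
\]
We have $n_{a_0}\cdots n_{a_k}\le\frac13(n_{a_0}^3+n_{a_1}^3+n_{a_2}^3)$, and the functions $v_a^{-3/2}x_a$ are orthonormal in $L^2(\nu)$. By \eqref{n} and Bessel's inequality in the index $a_0$,
\[
|\E A_k|^2\le e^{3s}\sum_{a_0,\dots,a_k}v_{a_0}^{-3}\,\Theta_{a_0\dots a_k}^2\le e^{3s}\int\langle w,x\rangle^2|x|^{2k}\,\nu(dx)\le e^{3s}\omega^2\delta^{2k}.
\]
Substituting these bounds in \eqref{chaos} proves \eqref{rho}.

\subsection*{Integration over time}
By \eqref{R}, the integral in \eqref{dec} equals $\sum_{j\ge1}I_j$, where
\[
I_j:=\int\E[\Delta_j(t)\mid\F_t]\,dt,\qquad\Delta_j(t):=\langle w_t,R_{t-j+1}-R_{t-j}\rangle .
\]
Fix $j$ and $\theta\in[0,j)$. For integer $l$ put $s_l:=\theta+lj$ and
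\[
\Phi_l:=\sum_{l'\le l}\E[\Delta_j(s_{l'})\mid\F_{s_{l'}}].
\]
All these sums have finitely many nonzero terms. The variable $\Phi_{l-1}$ is measurable with respect to $\F_{s_l-j}\subset\mathcal G_{s_l-j}$, and $\Phi_l=\E[\Phi_{l-1}+\Delta_j(s_l)\mid\F_{s_l}]$. Note that $b(s)^2\le e^{-3(j-1)/2}b(s_l)^2$ for $s\le s_l-j+1$. Jensen's inequality, (c) and \eqref{rho} therefore give
\[
\|\Phi_l\|_q^2\le\|\Phi_{l-1}+\Delta_j(s_l)\|_q^2\le\|\Phi_{l-1}\|_q^2+c\,q\,e^{-3(j-1)/2}\omega(s_l)^2b(s_l)^2 .
\]
Sum over $l$, take square roots and integrate over $\theta\in[0,j)$. By the Minkowski and Cauchy--Schwarz inequalities and \eqref{int},
\[
\|I_j\|_q\le c\sqrt{qj}\;e^{-3(j-1)/4}.
\]
Hence $\sum_j\|I_j\|_q\le c\sqrt q$. As the construction of $G$ does not depend on $u$, the proposition is proved. \qed

\begin{thebibliography}{99}

\bibitem{AZ} T.~V.~Arak, A.~Yu.~Zaitsev, \emph{Uniform limit theorems for sums of independent random variables}, Proc. Steklov Inst. Math. \textbf{174} (1988).

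\bibitem{BFS} L.~Babai, P.~Frankl, J.~Simon, \emph{Complexity classes in communication complexity theory}, Proc. 27th FOCS (1986), 337--347.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, D.~Sivakumar, \emph{An information statistics approach to data stream and communication complexity}, J. Comput. System Sci. \textbf{68} (2004), 702--732.

\bibitem{Bo} T.~Bonis, \emph{Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem}, Probab. Theory Related Fields \textbf{178} (2020), 827--860.

\bibitem{BGK} R.~C.~Bottesch, D.~Gavinsky, H.~Klauck, \emph{Correlation in hard distributions in communication complexity}, arXiv:1508.05189.

\bibitem{BGPW} M.~Braverman, A.~Garg, D.~Pankratov, O.~Weinstein, \emph{From information to exact communication}, Proc. 45th STOC (2013), 151--160.

\bibitem{CCKK} V.~Chernozhukov, D.~Chetverikov, K.~Kato, Y.~Koike, \emph{Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions}, arXiv:2611.21474.

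\bibitem{EMZ} R.~Eldan, D.~Mikulincer, A.~Zhai, \emph{The CLT in high dimensions: quantitative bounds via martingale embedding}, Ann. Probab. \textbf{48} (2020), 2494--2524.

\bibitem{FSWW} X.~Fang, Z.-Y.~Su, J.~Wang, X.~Wang, \emph{Sharp fourth-moment Wasserstein CLT bounds}, arXiv:2610.35354.

\bibitem{GZ18} F.~G\"otze, A.~Yu.~Zaitsev, \emph{Estimates for the closeness of convolutions of probability distributions on convex polyhedra}, arXiv:1812.07473.

\bibitem{GZ22} F.~G\"otze, A.~Yu.~Zaitsev, \emph{On alternative approximating distributions in the multivariate version of Kolmogorov's second uniform limit theorem}, Teor. Veroyatn. Primen. \textbf{67} (2022), 3--22; arXiv:2006.01942.

\bibitem{GZZ} F.~G\"otze, A.~Yu.~Zaitsev, D.~Zaporozhets, \emph{An improved multivariate version of Kolmogorov's second uniform limit theorem}, Zap. Nauchn. Sem. POMI \textbf{486} (2019), 71--85; arXiv:1912.13296.

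\bibitem{Ja} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{K56} A.~N.~Kolmogorov, \emph{Two uniform limit theorems for sums of independent random variables}, Theory Probab. Appl. \textbf{1} (1956), 384--394.

\bibitem{LC} L.~Le~Cam, \emph{An approximation theorem for the Poisson binomial distribution}, Pacific J. Math. \textbf{10} (1960), 1181--1197.

\bibitem{Pi} I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{Ru} Y.~Ruan, \emph{Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions}, arXiv:2611.33258.

\bibitem{Z89} A.~Yu.~Zaitsev, \emph{Multidimensional version of the second uniform limit theorem of Kolmogorov}, Theory Probab. Appl. \textbf{34} (1989), 108--128.

\bibitem{ZA} A.~Yu.~Zaitsev, T.~V.~Arak, \emph{On the rate of convergence in Kolmogorov's second uniform limit theorem}, Theory Probab. Appl. \textbf{28} (1984), 351--374.

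\bibitem{Zk} M.~Zakai, \emph{Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations}, Israel J. Math. \textbf{5} (1967), 170--176.

\end{thebibliography}

\end{document}
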